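\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{float,array}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1:}}
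\newcommand{\QED}{\hfill$\blacksquare$}

\begin{document}
\title{Log-concave Sampling from a Cold Start without Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many evaluations of a log-concave density on $\R^d$ are needed to draw a sample when no warm start is available. For isotropic targets, $\tO(d^2)$ evaluations suffice from a warm start, while the best known bound from a cold start is $\tO(d^{5/2})$. We close this gap for all even densities, including uniform distributions on symmetric convex bodies: $\tO(d^2)$ evaluations suffice from a cold start. The bound needs only a bounded covariance and a unit ball inside a level set, and we prove that it is optimal up to logarithms under these assumptions. For isotropic densities with no symmetry, we improve the bound to $\tO(d^{7/3})$. The algorithm is the proximal sampler started at the origin. The key result is that, for even targets, it converges in polylogarithmically many iterations although no log-Sobolev inequality is assumed.
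\end{abstract}

\section{Introduction}\label{sec:intro}

Sampling from a log-concave density $\pi\propto\exp(-f)$ is a basic step in Bayesian inference, volume computation and differential privacy. In many of these tasks the potential $f$ is non-smooth or takes the value $+\infty$, and one can only evaluate it. A typical example is the $K$-norm mechanism of private data analysis \cite{HT10}, which needs a uniform point from a symmetric convex body. The standard approach first puts the target in isotropic position and then runs a Markov chain.

The cost of the second stage depends on how the chain is initialized. From a \emph{warm start}, that is, an initial law with bounded density relative to $\pi$, $\tO(d^2)$ evaluations suffice \cite{KLS97,KVZ24,KV25a,Kla23}. A warm start is rarely given, and producing one has been more expensive than using it. The known methods anneal through a sequence of distributions, each of which is warm for the next. The cost of annealing stood at $\tO(d^3)$ for many years \cite{LV06,CV18,KV25a}. Kook and Vempala recently reduced it to $\tO(d^{11/4})$ \cite{KV25b} and then to $\tO(d^{5/2})$ \cite{KV26}. This leaves a natural question: is a cold start any more expensive than a warm one?

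The usual tool for removing a warm start is a log-Sobolev inequality, and it is not available here. Isotropic log-concave densities can have exponential tails, and even the isotropic $\ell_1$ ball has a log-Sobolev constant of order $d$. A Poincar\'e inequality does hold, but from a cold start it loses a factor of $d$.

{\bf Our contributions.} We show that a cold start costs nothing extra when the target is even. More precisely, a sample within total variation distance $\varepsilon$ of an isotropic log-concave density can be drawn with $\tO(d^2)$ expected evaluations if the density is even, and with $\tO(d^{7/3})$ in general (Theorem \ref{thm:main}). The dependence on $1/\varepsilon$ is polylogarithmic. For an even $M$-Lipschitz potential with covariance at most $\sigma^2I$, the cost is $\tO(M^2\sigma^2)$, with no polynomial dependence on $d$ (Theorem \ref{thm:lip}). We also prove that $\Omega(d^2/\log^3d)$ queries are necessary under the assumptions of Theorem \ref{thm:main}, already for symmetric convex bodies (Theorem \ref{thm:lower}). This settles the even case. Without symmetry, a gap between the exponents $2$ and $7/3$ remains.

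The main new ingredient is a contraction estimate for the proximal sampler that holds along its own trajectory. The iterates are Lipschitz functions of Gaussian noise. We show that this makes the curvature seen by the chain nearly a deterministic matrix. A centered error with bounded covariance cannot concentrate on the few flat directions of such a matrix, and so it contracts. Only the mean of the error can escape this argument, and for even targets the mean is zero.

{\bf Related Work.} The proximal sampler, or alternating sampling framework, is due to \cite{LST21} and was analyzed further in \cite{CCSW22}. In \cite{LC21}, Liang and Chen implemented its main step for Lipschitz potentials by rejection sampling, at a cost that does not depend on the current point. We need this uniformity, since our chain starts far from equilibrium. In \cite{GLL22,FYC23}, the admissible stepsize was made independent of the dimension, and our inner loop is a variant of the sampler of \cite{GLL22}. Adding a quadratic regularizer to that sampler costs $\tO(M^2\,\E\|X\|^2)$ queries, which can be $d$ times our bound.

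Our analysis uses stochastic localization \cite{Eld13}, whose connection with the proximal sampler appears in \cite{CE22}. We couple two chains by the Brownian transport map of Mikulincer and Shenfeld \cite{MS24}, and we follow them in bounding its derivative through the covariance process. We also use Klartag's Poincar\'e inequality \cite{Kla23}. The idea that symmetry helps by removing the mean of a vector field is familiar from \cite{CFM04}.

Table \ref{tab:t1} compares the cold-start bounds. The bounds of \cite{KV25a,KV25b,KV26} hold in R\'enyi divergence, which is stronger than our total variation guarantee. No entry includes the cost of finding the isotropic position, for which see \cite{LPST26}. Nearly quadratic lower bounds for membership oracles are known in other settings \cite{RV08,Vem26}. The point of ours is that the hard bodies contain the unit ball and have bounded covariance. Its proof uses the product structure of decision trees, as in \cite{RV08}, and a change of measure of PAC-Bayes type \cite{McA03}.

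\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Paper & \cite{LV06,CV18,KV25a} & \cite{KV25b} & \cite{KV26} & this paper\\
\hline
Even targets & $\tO(d^3)$ & $\tO(d^{11/4})$ & $\tO(d^{5/2})$ & $\tO(d^2)$\\
\hline
General targets & $\tO(d^3)$ & $\tO(d^{11/4})$ & $\tO(d^{5/2})$ & $\tO(d^{7/3})$\\
\hline
\end{tabular}
\caption{Evaluations needed to sample an isotropic log-concave target from a cold start.}\label{tab:t1}
\end{table}

{\bf Organization.} Section \ref{sec:formulation} states the problem and recalls the proximal sampler. Section \ref{sec:key} proves the key convergence result. Section \ref{sec:main} implements the sampler with function evaluations and gives the total complexity. Section \ref{sec:lower} presents the lower bound, and Section \ref{sec:conclusion} concludes. Technical lemmas and postponed proofs are in the appendices.

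\section{Problem formulation and the proximal sampler}\label{sec:formulation}

Let $d\ge2$ and let $f:\R^d\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, with $0<\int e^{-f}<\infty$. A query at $x$ returns $f(x)$. The goal is to output a point whose law is within total variation distance $\varepsilon\in(0,1/2)$ of $\pi\propto e^{-f}$. We are given a number $\sigma$ such that
\begin{equation}\label{eq:moment}
\E_\pi[XX^\top]\preceq\sigma^2I.
\end{equation}
When $f$ is not Lipschitz, we fix the scale as in \cite{KV25a} by assuming
\begin{equation}\label{eq:ground}
f(x)\le\inf f+10d\qquad\text{whenever }\|x\|\le1.
\end{equation}
For the uniform distribution on a convex body, a query is a membership query and \eqref{eq:ground} says that the body contains the unit ball.

These conditions cover all isotropic targets. Indeed, if $\pi$ has mean zero and identity covariance, then $f(0)\le\inf f+d$ \cite{Fra97}, and $f(x)\le f(0)+d\log2$ for $\|x\|\le1/9$ \cite[Theorem 5.14]{LV07}. After dilation by $9$, both conditions hold with $\sigma=9$.

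\begin{definition}
Given $y\in\R^d$ and $\eta>0$, the restricted Gaussian oracle (RGO) returns a sample from the density proportional to $\exp(-f(x)-\|x-y\|^2/(2\eta))$.
\end{definition}

\begin{algorithm}[H]
\caption{The proximal sampler \cite{LST21}, started at the origin}\label{alg:PS}
\begin{algorithmic}
\STATE 0. Set $x_0=0$, and for $k=1,2,\dots$ repeat steps 1 and 2;
\STATE 1. Draw $y_k\sim{\cal N}(x_{k-1},\eta I)$;
\STATE 2. Draw $x_k$ from the RGO at $y_k$ with stepsize $\eta$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:PS} is a Gibbs sampler and leaves $\pi$ invariant. If $f$ is $\mu$-strongly convex, each iteration divides the Wasserstein distance $W_2$ to $\pi$ by at least $1+\mu\eta$, from any initial law \cite{LST21,CCSW22}.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. For a random vector or operator $F$ we write $\|F\|_p=(\E\|F\|^p)^{1/p}$. The letters $c,C$ denote positive universal constants that may change from line to line. The notation $\tO$ hides powers of logarithms of $d$, $1/\varepsilon$ and the displayed parameters. We often use the following consequence of the joint convexity of relative entropy: if $Z\sim{\cal N}(0,I)$ is independent of $(U,U')$, then
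\begin{equation}\label{eq:shift}
\KL(U+Z\,\|\,U'+Z)\le\tfrac12\E\|U-U'\|^2.
\end{equation}

\section{Key result: fast convergence from the origin}\label{sec:key}

This section bounds the number of iterations of Algorithm \ref{alg:PS} with an exact RGO.

\begin{theorem}\label{thm:key}
There is a universal constant $C_0$ with the following property. Let $\pi$ be a log-concave density satisfying \eqref{eq:moment}, and set
\[
L=\lceil C_0\log(d/\varepsilon)\rceil,\qquad K=\lceil C_0L^3\rceil,\qquad
\eta=\begin{cases}C_0\sigma^2L^5&\text{if $\pi$ is even},\\ C_0\sigma^2L^5d^{1/3}&\text{in general}.\end{cases}
\]
Then the law of $x_{K+1}$ in Algorithm \ref{alg:PS} is within total variation distance $\varepsilon$ of $\pi$.
\end{theorem}

We make two reductions. First, we may assume that $\pi$ has compact support. Conditioning on a large centered ball preserves evenness and at most doubles the bound \eqref{eq:moment}. As the radius grows, the target and each RGO distribution converge in total variation, and hence so does the law of $x_{K+1}$. Second, we rescale so that $\eta=1$. For the rest of this section, therefore,
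\begin{equation}\label{eq:alpha}
\E_\pi[XX^\top]\preceq\alpha I,\qquad\text{where }\alpha=\frac2{C_0L^5}\ \text{(even case)}\quad\text{or}\quad\alpha=\frac2{C_0L^5d^{1/3}}\ \text{(general case)}.
\end{equation}
The constant $C_0$ is chosen last, and $c,C$ do not depend on it. Note that $1/\alpha\le e^L$ when $C_0$ is large.

Subsection \ref{subsec:coupling} couples the chain with a stationary copy. Subsection \ref{subsec:contraction} shows that the coupling contracts. Subsection \ref{subsec:drift} handles targets without symmetry and completes the proof.

\subsection{A coupling by stochastic localization}\label{subsec:coupling}

For $t\ge0$ and $\theta\in\R^d$, let
\[
\pi_{t,\theta}(x)\propto\pi(x)\exp\left(\inner\theta x-\tfrac t2\|x\|^2\right).
\]
Denote its mean by $a_t(\theta)$ and its covariance by $A_t(\theta)$. Then $\nabla a_t=A_t$, and $0\preceq A_t\preceq I/t$ by the Brascamp--Lieb inequality. The RGO at $y$ samples from $\pi_{1,y}$. We abbreviate $a=a_1$.

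Stochastic localization is the process
\begin{equation}\label{eq:SL}
d\theta_t=a_t(\theta_t)\,dt+dB_t,
\end{equation}
where $B$ is a Brownian motion. We recall two standard facts \cite{Eld13,KL24}. First, the solution with $\theta_{t_0}=\theta$ has the law of the process $\theta+(t-t_0)X+W_{t-t_0}$, where $X\sim\pi_{t_0,\theta}$ and $W$ is an independent Brownian motion. In particular, $\theta_t/t$ converges almost surely to a sample from $\pi_{t_0,\theta}$. Second, along the solution,
\begin{equation}\label{eq:moments}
da_t=A_t\,dB_t,\qquad dA_t=\sum_{i=1}^dH_{t,i}\,dB_{t,i}-A_t^2\,dt,
\end{equation}
where $H_{t,i}=\int(x-a_t)_i(x-a_t)(x-a_t)^\top d\pi_{t,\theta_t}$.

Let $\cT(y,B)=\lim_{t\to\infty}\theta_t/t$, where $\theta_1=y$. Thus $\cT(y,B)$ is an RGO sample at $y$. The proofs of the next two lemmas are given in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:transport}
For all $y,y'\in\R^d$:
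\begin{itemize}
\item[a)] $\|\cT(y,B)-\cT(y',B)\|\le\|y-y'\|$ almost surely;
\item[b)] $\E\|\cT(y,B)-\cT(y',B)\|^2\le\inner{a(y)-a(y')}{y-y'}$.
\end{itemize}
\end{lemma}

Take independent Brownian motions $B^0,\dots,B^K$ and standard Gaussian vectors $Z_1,\dots,Z_K$. Let $X_0=0$. Let $X_0^*=\lim\theta_t/t$, where \eqref{eq:SL} is driven by $B^0$ from $\theta_0=0$. For $k\ge1$ define
\begin{equation}\label{eq:chains}
X_k=\cT(X_{k-1}+Z_k,B^k),\qquad X_k^*=\cT(X_{k-1}^*+Z_k,B^k).
\end{equation}
Then $X_k$ has the law of $x_k$, and $X_k^*\sim\pi$ for every $k$. Put
\[
\Delta_k=X_k-X_k^*,\qquad {\cal E}_k=\E\|\Delta_k\|^2.
\]
By Lemma \ref{lem:transport}(a), $\|\Delta_k\|$ is nonincreasing in $k$.

We write $DF$ for the Malliavin derivative of $F$ with respect to all of these Gaussian inputs. If $F$ takes values in $\R^d$, then $DF$ is a random linear map from the Cameron--Martin space to $\R^d$. The next lemma says that the stationary chain depends only weakly on the noise.

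\begin{lemma}\label{lem:derivative}
For $0\le k\le K$, we have $\|DX_k\|\le\sqrt{2k}$ almost surely, and
\[
\|DX_k^*\|_L\le\beta:=C\sqrt\alpha\,L^2.
\]
\end{lemma}

\subsection{Contraction of the coupling}\label{subsec:contraction}

For $Z\sim{\cal N}(0,I)$, define
\[
\Pi(u)=\E A_1(u+Z)=\nabla_u\,\E a(u+Z).
\]
Then $0\preceq\Pi\preceq I$. By Lemma \ref{lem:transport}(b), the coupling can fail to contract only in directions where $\Pi$ is close to $1$. These directions depend on the state, but only slightly.

\begin{lemma}\label{lem:Pi}
The following statements hold:
\begin{itemize}
\item[a)] $\sum_i(\partial_i\Pi)^2\preceq\Pi$;
\item[b)] $\|\Pi(U)-\E\Pi(U)\|_L\le C\sqrt L\,\|DU\|_L$ for every Malliavin differentiable random vector $U$.
\end{itemize}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\partial_i\Pi(u)v=\E[Z_iA_1(u+Z)v]$. By Bessel's inequality and $A_1^2\preceq A_1$,
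\[
\sum_i\|\partial_i\Pi(u)v\|^2\le\E\|A_1(u+Z)v\|^2\le v^\top\Pi(u)v,
\]
which is (a). By Lemma \ref{lem:Gaussian}(a), the left side of (b) is at most $C\|\sum_i\zeta_i\partial_i\Pi(U)\|_L$, where $\zeta$ is conditionally Gaussian with covariance $DU(DU)^*$. By (a), the conditional second moment of this Gaussian matrix is at most $\|DU\|^2I$. Now apply Lemma \ref{lem:Gaussian}(b) and $d^{1/L}\le e$.
\end{proof}

The next proposition is the heart of the paper. It uses only a short piece of the segment from $X_k^*$ to $X_k$, next to the stationary end. The length of this piece is of order $K^{-1/2}$ rather than $K^{-1}$, so the gains from $K$ iterations add up to a large number.

\begin{proposition}\label{prop:contraction}
Let $s=c_1/\sqrt{LK}$, where $c_1$ is a sufficiently small universal constant. Let $k<K$ and suppose ${\cal E}_k\ge e^{-L/4}$. If $\E\Delta_k=0$ or ${\cal E}_k\le1/\alpha$, then
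\[
{\cal E}_{k+1}\le(1-s/2)\,{\cal E}_k.
\]
\end{proposition}

\begin{proof}
Write $\Delta=\Delta_k$, ${\cal E}={\cal E}_k$, $Z=Z_{k+1}$, and
\[
U_r=X_k^*+r\Delta,\qquad V_r=\cT(U_r+Z,B^{k+1}),\qquad 0\le r\le1.
\]
Then $V_0\sim\pi$ and $\|V_r-V_0\|\le r\|\Delta\|$. Since $a$ is $1$-Lipschitz, Lemma \ref{lem:transport}(b) gives
\[
{\cal E}_{k+1}\le\E\inner{a(U_1+Z)-a(U_0+Z)}\Delta\le(1-s){\cal E}+\E\inner G\Delta,\qquad G:=a(U_s+Z)-a(U_0+Z).
\]
Split $\Delta=\bar\Delta+\Delta^\circ$, where $\bar\Delta=\E\Delta$. It suffices to show that $\E\inner G{\Delta^\circ}$ and $\E\inner G{\bar\Delta}$ are each at most $s{\cal E}/4$.

{\bf The centered part.} The vector $Z$ is independent of $(X_k^*,\Delta)$, and $0\preceq\Pi\preceq I$. Hence the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:centered}
\E\inner G{\Delta^\circ}=\int_0^s\E\inner{\Delta^\circ}{\Pi(U_r)\Delta}\,dr\le\sqrt{\cal E}\int_0^s\big(\E\inner{\Delta^\circ}{\Pi(U_r)\Delta^\circ}\big)^{1/2}dr.
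\end{equation}
Fix $r\le s$ and let $\bar\Pi=\E\Pi(U_r)$. Since $U_r=(1-r)X_k^*+rX_k$, Lemmas \ref{lem:derivative} and \ref{lem:Pi} yield
\[
\|\Pi(U_r)-\bar\Pi\|_L\le C\sqrt L\,\big(\beta+s\sqrt{2K}\big)\le C\big(C_0^{-1/2}+c_1\big)\le\frac1{100e}.
\]
So $\|\Pi(U_r)-\bar\Pi\|\le1/100$ outside an event of probability $e^{-L}$. By the equivalence of moments of log-concave vectors, $\|\Delta^\circ\|_4\le2\|X_0^*\|_4\le C\sqrt d$. With $S=\Cov(\Delta)$, we obtain
\begin{equation}\label{eq:decouple}
\E\inner{\Delta^\circ}{\Pi(U_r)\Delta^\circ}\le\tr(\bar\Pi S)+{\cal E}/100+Cde^{-L/2}.
\end{equation}

The Gaussian Poincar\'e inequality and Lemma \ref{lem:derivative} give $\Cov(X_k)\preceq2KI$. Hence $\|S\|\le4K+2\alpha\le5K$. The matrix $\bar\Pi$ is the expected conditional covariance of $V_r$ given $U_r+Z$, so $\bar\Pi\preceq\E[V_rV_r^\top]$. Using \eqref{eq:alpha} and $\tr S\le{\cal E}$,
\[
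\tr(\bar\Pi S)\le\E\inner{V_r}{SV_r}\le2\E\inner{V_0}{SV_0}+2\|S\|\,\E\|V_r-V_0\|^2\le(2\alpha+10Ks^2){\cal E}.
\]
Here $Ks^2=c_1^2/L$, and the last term of \eqref{eq:decouple} is at most $Cde^{-L/4}{\cal E}$. For large $C_0$, the right side of \eqref{eq:decouple} is therefore at most ${\cal E}/16$. By \eqref{eq:centered}, $\E\inner G{\Delta^\circ}\le s{\cal E}/4$.

{\bf The mean.} If $\bar\Delta=0$ there is nothing to prove, so assume $\alpha{\cal E}\le1$. We have $\E G=\E V_s-\E V_0$. By data processing and \eqref{eq:shift}, $\KL(V_s\|\pi)\le s^2{\cal E}/2$. Lemma \ref{lem:mean} and $\|\bar\Delta\|\le\sqrt{\cal E}$ now give
\[
\E\inner G{\bar\Delta}\le C\sqrt{\alpha{\cal E}}\,\big(s\sqrt{\cal E}+s^2{\cal E}\big)\le C(\sqrt\alpha+s)\,s{\cal E}\le s{\cal E}/4.\qedhere
\]
\end{proof}

\subsection{Targets without symmetry}\label{subsec:drift}

Without symmetry, Proposition \ref{prop:contraction} requires ${\cal E}_k\le1/\alpha$. The initial bound ${\cal E}_0\le\alpha d$ would force $\alpha\le d^{-1/2}$, which leads only to the known exponent $5/2$. However, the first iteration gains a further factor of $\alpha$. The proof is given in Appendix \ref{sec:proofs}.

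\begin{proposition}\label{prop:first}
We have ${\cal E}_1\le C\alpha^2L^8d+2\alpha$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:key}]
If $\pi$ is even, the laws of $X_k$ and $X_k^*$ are symmetric, so $\E\Delta_k=0$ for all $k$. In the general case, $\alpha^3L^8d\le8/C_0^3$. Proposition \ref{prop:first} then gives ${\cal E}_k\le{\cal E}_1\le1/\alpha$ for all $k\ge1$.

In both cases, Proposition \ref{prop:contraction} applies at each $k=1,\dots,K-1$ for which ${\cal E}_k\ge e^{-L/4}$. For large $C_0$ we have $(K-1)s/2\ge L$, and hence
\[
{\cal E}_K\le\max\{e^{-L/4},\,de^{-L}\}=e^{-L/4}.
\]
By \eqref{eq:shift}, data processing and Pinsker's inequality, the total variation distance from the law of $x_{K+1}$ to $\pi$ is at most $\sqrt{{\cal E}_K}/2\le\varepsilon$.
\end{proof}

\section{Sampling with an evaluation oracle}\label{sec:main}

We now implement the RGO. Subsection \ref{subsec:lip} treats Lipschitz potentials, and Subsection \ref{subsec:general} reduces the general case to them.

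\subsection{Total complexity for Lipschitz potentials}\label{subsec:lip}

Let $f$ be convex and $M$-Lipschitz on $\R^d$. For a small stepsize, the RGO is realized by rejection sampling from a Gaussian, following \cite{LC21,GLL22,FYC23}.

\begin{algorithm}[H]
\caption{The RGO at $v$ with a small stepsize $h'$}\label{alg:small}
\begin{algorithmic}
\STATE 1. Draw $x,z\sim{\cal N}(v,h'I)$ independently;
\STATE 2. With probability $\min\{1,e^{f(z)-f(x)-1}\}$ return $x$; otherwise go to step 1.
\end{algorithmic}
\end{algorithm}

The RGO with a large stepsize $\eta$ has a $(1/\eta)$-strongly convex potential. We realize it by an inner proximal sampler with stepsize $h$.

\begin{algorithm}[H]
\caption{The RGO at $y$ with a large stepsize $\eta$}\label{alg:large}
\begin{algorithmic}
\STATE 0. Set $x=y$ and $h'=(1/h+1/\eta)^{-1}$; repeat steps 1 and 2 a total of $J$ times and return $x$;
\STATE 1. Draw $y'\sim{\cal N}(x,hI)$;
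\STATE 2. Draw $x$ by Algorithm \ref{alg:small} at $v=h'(y/\eta+y'/h)$ with stepsize $h'$.
\end{algorithmic}
\end{algorithm}

The following guarantee is essentially that of \cite{GLL22}. We prove it in Appendix \ref{sec:proofs} because we need to allow inexact function values.

\begin{proposition}\label{prop:RGO}
Let $\Lambda\ge C\log(d+\eta M^2)$, $h=\min\{\eta,1/(4M^2\Lambda)\}$ and $J=\lceil C\Lambda\eta/h\rceil$, with $C$ sufficiently large. Suppose that $f$ is evaluated with additive error at most $e^{-\Lambda}$. Then, for every $y$, Algorithm \ref{alg:large} makes $\cO(J)$ evaluations in expectation, and its output is within total variation distance $\cO(Je^{-\Lambda})$ of the RGO at $y$.
\end{proposition}

\begin{theorem}\label{thm:lip}
Let $f$ be convex and $M$-Lipschitz, and assume \eqref{eq:moment} with $M\sigma\ge1$. Algorithm \ref{alg:PS}, with Algorithm \ref{alg:large} as its RGO, reaches total variation distance $\varepsilon$ to $\pi$. Its expected number of evaluations is
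\[
\tO(M^2\sigma^2)\ \text{ if $f$ is even},\qquad \tO(M^2\sigma^2d^{1/3})\ \text{ in general}.
\]
The same holds if the evaluations have additive error at most $(\varepsilon/(dM\sigma))^C$.
\end{theorem}

\begin{proof}
Choose $K$ and $\eta$ as in Theorem \ref{thm:key} for accuracy $\varepsilon/2$, and let $\Lambda=C\log(dM\sigma/\varepsilon)$. Then $J=\cO(\Lambda^2\eta M^2)$. Replacing the $K+1$ exact RGO calls by Algorithm \ref{alg:large} changes the output law by $\cO(KJe^{-\Lambda})$ in total variation. This is at most $\varepsilon/2$ for large $C$. The expected cost is $\cO(KJ)=\tO(\eta M^2)$.
\end{proof}

\subsection{Total complexity for general potentials}\label{subsec:general}

Now assume \eqref{eq:ground}, and subtract a constant so that $f(0)=0$. Define
\begin{equation}\label{eq:F}
F(x)=\min_{r\ge1}\big\{rf(x/r)+26d\,(r-1)\big\}.
\end{equation}
If $f$ is the convex indicator of a body ${\cal K}$ with gauge $\|\cdot\|_{\cal K}$, then $F(x)=26d\,(\|x\|_{\cal K}-1)_+$. The next lemma shows that $F$ is always a good Lipschitz substitute for $f$. It is proved in Appendix \ref{sec:proofs}.

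\begin{lemma}\label{lem:F}
The following statements hold:
\begin{itemize}
\item[a)] $F$ is convex and $36d$-Lipschitz, $F\le f$, and $F$ is even if $f$ is;
\item[b)] $\int e^{-F}\le2e\int e^{-f}$ and $\int xx^\top e^{-F}\preceq2e\int xx^\top e^{-f}$;
\item[c)] $F(x)$ can be computed to accuracy $\delta\in(0,1)$ with $\cO(\log(d(1+\|x\|)/\delta))$ evaluations of $f$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:moment} with $\sigma\ge1$, and assume \eqref{eq:ground}. There is an algorithm whose output is within total variation distance $\varepsilon$ of $\pi$ and whose expected number of evaluations of $f$ is
\[
\tO(d^2\sigma^2)\ \text{ if $f$ is even},\qquad\tO(d^{7/3}\sigma^2)\ \text{ in general}.
\]
For isotropic targets these bounds are $\tO(d^2)$ and $\tO(d^{7/3})$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:F}, the density proportional to $e^{-F}$ satisfies \eqref{eq:moment} with $2e\sigma^2$ in place of $\sigma^2$. Draw $x$ from it by Theorem \ref{thm:lip}, with $M=36d$ and accuracy $c\varepsilon$. Accept $x$ with probability $e^{F(x)-f(x)}$, and repeat upon rejection.

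With exact samples and exact values of $F$, the accepted point has law $\pi$, and each trial succeeds with probability at least $1/(2e)$. We compute $F$ to accuracy $\delta=(\varepsilon/(d\sigma))^C$ and cap the acceptance probability at $1$. The output error is then $\cO(c\varepsilon+\delta)\le\varepsilon$, and the expected number of trials is $\cO(1)$.

It remains to count evaluations of $f$. By Lemma \ref{lem:F}(c), a call to Algorithm \ref{alg:small} at $v$ costs $\cO(\log(d(1+\|v\|)/\delta))$ evaluations in expectation. The norms of $v$ and of the final point $x$ are at most the sum of the norms of all Gaussian increments drawn so far. By Wald's identity, this sum has expectation polynomial in $d\sigma/\varepsilon$. Jensen's inequality shows that the overhead is a factor $\cO(\log(d\sigma/\varepsilon))$.
\end{proof}

\begin{remark}
Evenness is used only to ensure that $\E\Delta_k=0$. The bounds for even targets therefore hold whenever $f$ is invariant under a group of orthogonal maps with no nonzero fixed vector. The regular simplex is an example. The algorithm does not need to know the group.
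\end{remark}

\section{A matching lower bound}\label{sec:lower}

The next theorem shows that the bound for even targets in Theorem \ref{thm:main} is optimal up to logarithms when $\sigma$ is a constant.

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large. Consider the symmetric convex bodies in $\R^d$ that contain the unit ball, lie in the centered ball of radius $8\sqrt d$, and satisfy \eqref{eq:moment} with $\sigma^2=128$. Suppose that a randomized algorithm samples from every such body to total variation accuracy $1/4$. Then, on some such body, it makes at least $cd^2/\log^3d$ membership queries in expectation.
\end{theorem}

The hard body is a ball intersected with about $cd$ random slabs. A sample from it yields a unit vector that is unusually close to orthogonal to all the normals, and such a vector is hard to find. To state this precisely, let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\R^\ell$. A \emph{slab query} at $x\in\R^\ell$ returns the first index $j$ with $|\inner{g_j}x|>1/2$, or reports that there is none.

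\begin{proposition}\label{prop:slabs}
Fix $c_0\in(0,1)$ and let $m=\lfloor c_0\ell\rfloor$. There is $c'>0$, depending only on $c_0$, such that the following holds for large $\ell$. An algorithm making at most $c'\ell^2/\log^3\ell$ slab queries finds a unit vector $u$ with $\max_j|\inner{g_j}u|\le1/2$ with probability at most $1/4$.
\end{proposition}

With so few queries, most normals remain poorly known. The characteristic functions of their posterior laws then hardly change under a large random complex perturbation of $u$. This perturbation hides most of the dependence of $u$ on the answers, and a martingale bound applies. Both results are proved in Appendix \ref{sec:proofs}.

\section{Conclusion}\label{sec:conclusion}

We have shown that the proximal sampler, started at the origin, samples an even isotropic log-concave density with $\tO(d^2)$ evaluations. This matches the warm-start bound, and it is optimal up to logarithms on the class of even targets defined by \eqref{eq:moment} and \eqref{eq:ground} with constant $\sigma$. For general isotropic targets we obtain $\tO(d^{7/3})$, and we do not know whether $\tO(d^2)$ is possible. Our analysis loses the extra factor only through the mean of the iterates, so a cheap way of re-centering them is a natural next step. Another direction is to strengthen the guarantee from total variation to R\'enyi divergence.

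\appendix

\section{Technical results}

The first lemma collects known facts. Part (a) is Pisier's inequality \cite{Pis86}, and (b) is the noncommutative Khintchine inequality \cite{vH17}. Parts (c) and (d) are the Gaussian covariance identity and Nelson's hypercontractivity \cite[Chapter 2]{NP12}.

\begin{lemma}\label{lem:Gaussian}
Let $p\ge2$, and let $P_t$ be the Ornstein--Uhlenbeck semigroup.
\begin{itemize}
\item[a)] Let $G$ be a Malliavin differentiable function of a Gaussian input $\omega$, with values in a finite-dimensional normed space. Then $\|G-\E G\|_p\le2\|DG(\omega)[\omega']\|_p$, where $\omega'$ is an independent copy of $\omega$.
\item[b)] If $G$ is a centered Gaussian symmetric $d\times d$ matrix, then $\|G\|_p\le C\sqrt p\,d^{1/p}\|\E G^2\|^{1/2}$.
\item[c)] If $U,V$ are Malliavin differentiable random vectors and $\E U=0$, then $\E\inner UV=\E\tr(DV\,\Gamma^*)$, where $\Gamma=\int_0^\infty e^{-t}P_t(DU)\,dt$. By Jensen's inequality, $\|\Gamma\|_p\le\|DU\|_p$.
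\item[d)] $\|P_tG\|_p\le\|G\|_2$ for scalar $G$ when $e^{2t}=p-1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:mean}
If $\pi$ is log-concave with $\Cov(\pi)\preceq\alpha I$, and $\KL(\nu\|\pi)\le q$, then
\[
\|\E_\nu X-\E_\pi X\|\le C\sqrt\alpha\,(\sqrt q+q).
\]
\end{lemma}

\begin{proof}
Let $V=\inner v{X-\E_\pi X}$ for a unit vector $v$. Log-concave variables are subexponential, so $\log\E_\pi e^{\lambda V}\le C\alpha\lambda^2$ for $0<\lambda\le c/\sqrt\alpha$. The Donsker--Varadhan inequality gives $\E_\nu V\le q/\lambda+C\alpha\lambda$. Take $\lambda=\min\{\sqrt q,c\}/\sqrt\alpha$.
\end{proof}

The next estimate is standard in stochastic localization \cite{Eld13,KL24}. We derive the form we need from Klartag's theorem \cite{Kla23}: every log-concave measure on $\R^d$ with covariance $A$ satisfies $\Var(g)\le C\|A\|\log d\cdot\E\|\nabla g\|^2$.

\begin{lemma}\label{lem:covariance}
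Assume \eqref{eq:alpha}. Start \eqref{eq:SL} at $\theta_0=0$, and let $\tau_0=\inf\{t:\|A_t(\theta_t)\|\ge2\alpha\}$. Then
\[
\Prob(\tau_0\le t)\le d\exp\left(-\frac c{\alpha t\log d}\right).
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit vector and $H=\sum_iv_iH_{t,i}$. Let $\bar x=x-a_t$ with $x\sim\pi_{t,\theta_t}$. By the symmetry of the third moment tensor and Klartag's theorem,
\[
\sum_i\|H_{t,i}v\|^2=\|H\|_{\rm HS}^2=\E\big[\inner v{\bar x}\inner{\bar x}{H\bar x}\big]\le\|A_t\|^{1/2}\big(\Var\inner{\bar x}{H\bar x}\big)^{1/2}\le C\|A_t\|^{3/2}\sqrt{\log d}\,\|H\|_{\rm HS}.
\]
Hence $\sum_iH_{t,i}^2\preceq wI$ before time $\tau_0$, where $w=C\alpha^3\log d$.

Let $N_t=\int_0^{t\wedge\tau_0}\sum_iH_{r,i}\,dB_{r,i}$. The second derivative of $\tr\exp$ at $N$ in direction $H$ is at most $\tr(e^NH^2)$. By It\^o's formula, $e^{-\lambda^2wt/2}\tr e^{\lambda N_t}$ is a supermartingale with initial value $d$. By \eqref{eq:moments}, $A_{t\wedge\tau_0}\preceq\alpha I+N_t$. So on the event $\tau_0\le t$, the matrix $N_t$ has an eigenvalue of at least $\alpha$. Markov's inequality with $\lambda=\alpha/(wt)$ gives the bound $d\exp(-\alpha^2/(2wt))$.
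\end{proof}

The last lemma is used for the lower bound. Let $\gamma$ be the standard Gaussian measure on $\R^\ell$. Let $\xi\in\C^\ell$ have independent standard complex Gaussian entries, with $\E|\xi_i|^2=1$. For $y\in\C^\ell$, write $\hat\nu(y)=\int\exp(i\sum_jg_jy_j)\,d\nu(g)$.

\begin{lemma}\label{lem:fourier}
For every $b>0$ there is $c_2>0$ such that the following holds for large $\ell$. Let $\kappa=c_2\ell/\log^2\ell$ and $\vartheta^2\le b/\ell$. If $\nu\le e^{2\kappa}\gamma$ is a probability measure and $u\in\R^\ell$, then
\[
\Prob\big(|\hat\nu(u+\vartheta\xi)-\hat\nu(u)|>0.01\big)\le\ell^{-9}.
\]
\end{lemma}

\begin{proof}
Let $p=\lceil4\log\ell\rceil$ and $\rho=(p-1)\vartheta^2$. For a holomorphic function $G$, the mean value property gives $P_tG(\xi)=G(e^{-t}\xi)$. Let $g,g'$ be independent with law $\nu$, and put $W=\inner g{g'}$. Lemma \ref{lem:Gaussian}(d) and a Gaussian integral over $\xi$ yield
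\[
\|\hat\nu(u+\vartheta\xi)-\hat\nu(u)\|_p^2\le\E|\hat\nu(u+\sqrt\rho\,\xi)-\hat\nu(u)|^2=\E_{\nu\otimes\nu}\big[e^{i\inner{g-g'}u}(e^{\rho W}-1)\big]\le\E_{\nu\otimes\nu}|e^{\rho W}-1|.
\]
Let $q=4\kappa$, so that $\nu\otimes\nu\le e^q\,\gamma\otimes\gamma$. By H\"older's inequality, with norms taken under $\gamma\otimes\gamma$, the right side is at most
\[
e\,\|e^{\rho W}-1\|_q\le e\rho\,\|W\|_{2q}\,\|e^{\rho|W|}\|_{2q}.
\]
Under $\gamma\otimes\gamma$ we have $\E e^{\lambda W}=(1-\lambda^2)^{-\ell/2}\le e^{\lambda^2\ell}$ for $|\lambda|\le1/2$. For large $\ell$, this gives $\|W\|_{2q}\le C\sqrt{q\ell}$ and $\|e^{\rho|W|}\|_{2q}\le2e^{2q\rho^2\ell}$. Since $q\rho^2\ell\le64b^2c_2$, the whole expression is at most $10^{-6}$ for small $c_2$. Markov's inequality bounds the probability in question by $10^{-p}\le\ell^{-9}$.
\end{proof}

\section{Missing proofs}\label{sec:proofs}

\proofof{Lemma \ref{lem:transport}}
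Let $\theta_t,\theta_t'$ solve \eqref{eq:SL} from $y,y'$ at time $1$, with the same Brownian motion. Put $\delta_t=\theta_t-\theta_t'$ and $b_t=a_t(\theta_t)-a_t(\theta_t')$, so that $\dot\delta_t=b_t$. Since $0\preceq A_t\preceq I/t$,
\begin{equation}\label{eq:coco}
t\|b_t\|^2\le\inner{b_t}{\delta_t}\le\|\delta_t\|^2/t.
\end{equation}

a) The second inequality in \eqref{eq:coco} shows that $\|\delta_t\|/t$ is nonincreasing.

b) Let $n(t)=\E\|\delta_t\|^2$ and $j(t)=\E\inner{b_t}{\delta_t}$, so that $n'=2j$. By \eqref{eq:moments}, $b_t$ is a bounded martingale, and hence $j'=\E\|b_t\|^2$. The function $\psi(t)=n(t)-tj(t)$ therefore satisfies $\psi'=j-t\E\|b_t\|^2\ge0$, by \eqref{eq:coco}. It follows that
\[
\frac d{dt}\frac{n(t)}{t^2}=-\frac{2\psi(t)}{t^3}\le-\frac{2\psi(1)}{t^3}.
\]
Integrating over $[1,\infty)$ gives $\lim n(t)/t^2\le n(1)-\psi(1)=j(1)$. This is the claim, by bounded convergence.
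\QED

\proofof{Lemma \ref{lem:derivative}}
Perturb the initial point of \eqref{eq:SL} at time $t_0$ by $v$, and the Brownian path by $\phi$. The first variation of $\theta_t$ is
\[
\Phi_{t,t_0}v+\int_{t_0}^t\Phi_{t,r}\dot\phi_r\,dr,\qquad\text{where }\|\Phi_{t,r}\|\le\exp\int_r^t\|A_u(\theta_u)\|\,du.
\]
If $\pi$ is supported in a ball of radius $R$, then $\|A_u\|\le\min\{R^2,1/u\}$. So the derivatives of $\theta_t/t$ are bounded by a deterministic constant for $t\ge1$. The limits are therefore Malliavin differentiable, and the bounds below pass to the limit $t\to\infty$.

We always have $\|\Phi_{t,r}\|/t\le1/r$, and $\int_1^\infty r^{-2}dr=1$. The inputs $Z_k$, $B^k$ and the earlier noise occupy orthogonal parts of the Cameron--Martin space. Hence
\begin{equation}\label{eq:crude}
\|DX_k\|^2\le\|DX_{k-1}\|^2+2,\qquad\|DX_k^*\|^2\le\|DX_{k-1}^*\|^2+2.
\end{equation}
This proves the first claim.

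Set $T=1/(\alpha L^4)$. Then $2\alpha T\le1$, and $T\ge3e^2$ for large $C_0$. Let $\tau=\min\{\tau_0,T\}$, with $\tau_0$ as in Lemma \ref{lem:covariance} for the process that defines $X_0^*$. For this process, $\|\Phi_{t,r}\|/t\le e/\max\{r,\tau\}$ when $t\ge T$. Integrating the square over $r$ gives
\[
\|DX_0^*\|^2\le2e^2/\tau.
\]
Since $\log d\le L/C_0$, Lemma \ref{lem:covariance} gives $\Prob(\tau_0\le T/u)\le e^{-uL^3}$ for $u\ge1$. In particular, $\|T/\tau\|_L\le C$.

For $k\ge1$, the process that defines $X_k^*$ starts at time $1$ from $X_{k-1}^*+Z_k$. It has the same law on $[1,\infty)$ as the process started from $\theta_0=0$. So, outside an event $\Omega'$ of probability at most $(K+1)e^{-L^3}$, all $K+1$ processes satisfy $\|A_t\|<2\alpha$ up to time $T$. Outside $\Omega'$ we thus have $\tau=T$ and
\[
\|DX_k^*\|^2\le\frac{e^2}{T^2}\big(\|DX_{k-1}^*\|^2+1\big)+\frac{2e^2}T.
\]
By induction, $\|DX_k^*\|^2\le3e^2/T$ there. On $\Omega'$ we use $\|DX_k^*\|^2\le2e^2/\tau+2K$, which follows from \eqref{eq:crude}. By H\"older's inequality,
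\[
\|DX_k^*\|_L\le\sqrt{3e^2/T}+C\sqrt K\,\big((K+1)e^{-L^3}\big)^{1/(2L)}.
\]
The first term is $C\sqrt\alpha L^2$, and the second is at most $e^{-L}\le\sqrt\alpha$.
\QED

\proofof{Proposition \ref{prop:first}}
Write $X=X_0^*$ and $X^\circ=X-\E X$. By \eqref{eq:alpha}, $\|\E X\|^2\le\alpha$. Lemma \ref{lem:transport}(b) gives
\[
{\cal E}_1\le\int_0^1\E\inner X{\Pi(rX)X}\,dr\le2\alpha+2\sup_{r\in[0,1]}q_r,\qquad q_r:=\E\inner{X^\circ}{\Pi(rX)X^\circ}.
\]
Fix $r$ and write $\Pi=\Pi(rX)$. Let $W$ be the matrix with columns $(\partial_i\Pi)(rX)X^\circ$. Then $D(\Pi X^\circ)=(\Pi+rW)DX$, and Lemma \ref{lem:Pi}(a) gives $\E\|W\|_{\rm HS}^2\le q_r$.

Apply Lemma \ref{lem:Gaussian}(c) with $U=X^\circ$ and $V=\Pi X^\circ$. The random matrix $Q=DX\,\Gamma^*$ satisfies $\|Q\|_{L/2}\le\beta^2$ by Lemma \ref{lem:derivative}, and
\begin{equation}\label{eq:qr}
q_r=\E\tr\big((\Pi+rW)Q\big)\le\E\big[\|Q\|\tr\Pi\big]+\sqrt d\;\E\big[\|Q\|\,\|W\|_{\rm HS}\big]\le\E\big[\|Q\|\tr\Pi\big]+\beta^2\sqrt{dq_r}.
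\end{equation}
Next, by Lemma \ref{lem:transport}(a),
\[
\E\tr\Pi\le\E\|\cT(rX+Z_1,B^1)\|^2\le\big(\|X_1^*\|_2+\|X\|_2\big)^2\le4\alpha d.
\]
Since $\tr\Pi\le d$ and $1/\alpha\le e^L$, H\"older's inequality yields
\[
\E\big[\|Q\|\tr\Pi\big]\le\beta^2d^{2/L}(4\alpha d)^{1-2/L}\le C\beta^2\alpha d.
\]
Solving \eqref{eq:qr} gives $q_r\le C(\beta^2\alpha+\beta^4)d\le C\alpha^2L^8d$.
\QED

\proofof{Proposition \ref{prop:RGO}}
First consider Algorithm \ref{alg:small} with exact values, and let $R=f(z)-f(x)$. Weighting the proposal by $e^{R-1}$ gives an $x$-marginal proportional to the desired density. Its total mass is $\E e^{R-1}\ge1/e$, because $\E R=0$. Gaussian concentration gives $\E e^{\lambda R}\le e^{\lambda^2M^2h}$. With $\lambda=2\Lambda\ge1$, the mass lost by capping the weight at $1$ is
\[
\E(e^{R-1}-1)_+\le\E e^{\lambda(R-1)}\le\exp(4\Lambda^2M^2h-2\Lambda)\le e^{-\Lambda}.
\]
Inexact values change each acceptance probability by a factor $1+\cO(e^{-\Lambda})$. So, for every $v$, Algorithm \ref{alg:small} makes $\cO(1)$ trials in expectation and has total variation error $\cO(e^{-\Lambda})$.

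With exact calls in step 2, Algorithm \ref{alg:large} is the proximal sampler for the potential $f+\|\cdot-y\|^2/(2\eta)$. Its minimizer is within $\eta M$ of $y$, so the initial $W_2$ distance is at most $\eta M+\sqrt{\eta d}$. Apply the $W_2$ contraction to the first $J-1$ iterations, and apply \eqref{eq:shift} and Pinsker's inequality to the last one. The total variation error is at most
\[
\frac{\eta M+\sqrt{\eta d}}{2\sqrt h}\,(1+h/\eta)^{-(J-1)}\le e^{-\Lambda}.
\]
Adding the errors of the $J$ calls completes the proof.
\QED

\proofof{Lemma \ref{lem:F}}
By \eqref{eq:ground} and $f(0)=0$, we have $f\ge-10d$ everywhere and $f\le10d$ on the unit ball. Let $\varphi_x(r)$ be the expression minimized in \eqref{eq:F}. It is jointly convex and lower semicontinuous in $(x,r)$. Since $f(0)=0$, the function $r\mapsto rf(x/r)$ is nonincreasing. Hence, for $r'\ge r\ge1$,
\begin{equation}\label{eq:phi}
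\varphi_x(r')\le\varphi_x(r)+26d(r'-r),\qquad\varphi_x(r)\ge f(x/r)+16d(r-1).
\end{equation}
Let $r_x=\max\{1,\|x\|\}$. Then $\varphi_x(r_x)\le36dr_x$, so the second inequality in \eqref{eq:phi} shows that the minimum is attained in $[1,4r_x]$.

a) The function $F$ is finite and convex, and $F(x)\le36d\max\{1,\|x\|\}$. A convex function with this growth is $36d$-Lipschitz. The other two claims are immediate.

b) Apply the first inequality in \eqref{eq:phi} on an interval of length $1/(26d)$ starting at a minimizer, and then apply the second. This gives
\[
e^{-F(x)}\le26de\int_1^\infty e^{-\varphi_x(r)}dr\le26de\int_1^\infty e^{-f(x/r)}e^{-16d(r-1)}dr.
\]
Let $\psi(x)$ be $1$ or $\inner vx^2$. Then $\int\psi(x)e^{-f(x/r)}dx\le r^{d+2}\int\psi e^{-f}\le e^{3d(r-1)}\int\psi e^{-f}$. Integrating over $r$ produces the factor $26de/(13d)=2e$.

c) Run ternary search on $[1,4r_x]$. Discard the left third when the value at the left probe is at least the value at the right probe, including when both are infinite. Otherwise discard the right third. The domain of $\varphi_x$ is an interval unbounded to the right, so a minimizer is always retained. Stop when the interval has length at most $\delta/(26d)$. By \eqref{eq:phi}, the value at its right endpoint is within $\delta$ of $F(x)$.
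\QED

\proofof{Proposition \ref{prop:slabs}}
We may assume that the algorithm is deterministic and that its last query is its output $u$. Set $\vartheta^2=80/m$, and take $\kappa$ from Lemma \ref{lem:fourier} with $b=160/c_0$. It suffices to treat algorithms with at most
\[
N=\left\lfloor\frac{m\kappa}{1000\log(m+1)}\right\rfloor\le\ell^2
\]
queries.

{\bf Product structure.} A slab query consists of at most $m$ binary tests, each involving a single $g_j$. At any time, therefore, the $g_j$ are conditionally independent given the answers, and the law $\nu_j$ of $g_j$ is $\gamma$ conditioned on a set $R_j$.

We modify the procedure as follows. If one outcome of a test has conditional probability below $\ell^{-4}$, we skip the test, report the other outcome, and leave $R_j$ unchanged. The modified and original runs differ with probability at most $Nm\ell^{-4}\le1/\ell$. From now on we consider the modified run, which has the same product structure.

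There are at most $(m+1)^N$ transcripts, and each has probability $\prod_j\gamma(R_j)$. Bounding their entropy gives $\E\sum_j\log(1/\gamma(R_j))\le N\log(m+1)$. Call $j$ \emph{heavy} once $\gamma(R_j)<e^{-\kappa}$. The expected number of heavy indices is at most $m/1000$. So more than $m/100$ indices become heavy with probability at most $1/10$.

Let ${\cal G}$ be the event that $u$ is a unit vector, the last query reports no violation, and at most $m/100$ indices are heavy. The success probability is at most $\Prob({\cal G})+1/10+1/\ell$. It remains to prove that $\Prob({\cal G})\to0$.

{\bf A martingale for each fixed point.} Fix $y\in\C^\ell$ and consider the product
\[
\prod_{j=1}^m\frac{2+\Real\hat\nu_j(y)}{2+\Real\hat\gamma(y)}.
\]
We freeze the $j$th factor immediately after the test that makes $j$ heavy. We stop the whole product just before any test on an unfrozen index $j$ for which one of the two outcomes would give $|\Real\hat\nu_j(y)|>3/2$. Each test changes at most one factor and preserves its conditional mean. Hence the stopped product is a positive martingale, provided $|\Real\hat\gamma(y)|\le3/2$. Let $\Psi(y)$ be its final value, and set $\Psi(y)=0$ if this proviso fails. Then $\E\Psi(y)\le1$ for every $y$.

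{\bf The martingale is large near the output.} Fix a transcript in ${\cal G}$. List $\gamma$ together with both possible posteriors of every test performed on an unfrozen index. The list has at most $2Nm+1\le3\ell^3$ members, and each is at most $e^\kappa\ell^4\gamma\le e^{2\kappa}\gamma$. Let ${\cal Y}$ be the set of $y$ such that $|\hat\nu(y)-\hat\nu(u)|\le0.01$ for every $\nu$ in the list. By Lemma \ref{lem:fourier},
\[
\Prob(u+\vartheta\xi\in{\cal Y})\ge1/2.
\]

Let $y\in{\cal Y}$. Since $u$ is real, $|\hat\nu(u)|\le1$, and so the product is never stopped. Each denominator is at most $2+e^{-1/2}+0.01\le2.62$, and each numerator is at least $0.99$. Suppose that $j$ is not heavy. The last query shows that $|\inner{g_j}u|\le1/2$ with $\nu_j$-probability at least $1-\ell^{-4}$. Thus $\Real\hat\nu_j(u)\ge\cos(1/2)-2\ell^{-4}\ge0.87$, and the numerator is at least $2.86$. Consequently,
\[
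\Psi(y)\ge\left(\frac{2.86}{2.62}\right)^{0.99m}\left(\frac{0.99}{2.62}\right)^{0.01m}\ge e^{m/20}.
\]

{\bf Change of measure.} The density of $u+\vartheta\xi$ relative to $\vartheta\xi$ has second moment $e^{2/\vartheta^2}=e^{m/40}$. By the Cauchy--Schwarz inequality, $\Prob(\vartheta\xi\in{\cal Y})\ge e^{-m/40}/4$. Taking $\xi$ independent of the $g_j$, we conclude that
\[
1\ge\E\Psi(\vartheta\xi)\ge\Prob({\cal G})\cdot\tfrac14e^{-m/40}\cdot e^{m/20}.
\]
Hence $\Prob({\cal G})\le4e^{-m/40}$.
\QED

\proofof{Theorem \ref{thm:lower}}
Let $\ell=\lfloor d/2\rfloor$ and $m=\lfloor c_0\ell\rfloor$, where $c_0$ is a small constant. Write points of $\R^d$ as $(x,w)$ with $x\in\R^\ell$. Let ${\cal B}$ be the centered ball of radius $\sqrt d$, and define
\[
{\cal P}=\big\{(x,w):\max_j|\inner{g_j}x|\le\sqrt\ell/4\big\},\qquad{\cal K}={\cal P}\cap{\cal B}.
\]
A membership query for ${\cal K}$ is answered by one slab query. With probability $1-o(1)$, we have $\|g_j\|\le2\sqrt\ell$ for all $j$. Assume that this holds.

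We check that $8{\cal K}$ belongs to the stated class. The body ${\cal K}$ is symmetric and contains the ball of radius $1/8$. The $x$-marginal of its uniform distribution is proportional to $(d-\|x\|^2)^{(d-\ell)/2}$ on a convex set. This density is $\frac12$-strongly log-concave, so $\E[xx^\top]\preceq2I$ by the Brascamp--Lieb inequality. Rotation invariance in $w$ gives $\E[xw^\top]=0$ and $\E[ww^\top]\preceq\frac d{d-\ell}I\preceq2I$.

Next we show that $\|x\|\ge\sqrt\ell/2$ on most of ${\cal K}$. Let $Z\sim{\cal N}(0,I_d)$. By \v Sid\'ak's inequality \cite{Sid67}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
\[
\Prob(2Z\in{\cal P})\ge\Prob(|Z_1|\le1/16)^m\ge21^{-m}.
\]
The fraction of the sphere of radius $r$ that lies in ${\cal P}$ is nonincreasing in $r$, and $\Prob(2Z\in{\cal B})\le e^{-cd}$. Therefore $\operatorname{vol}({\cal K})/\operatorname{vol}({\cal B})\ge21^{-m}-e^{-cd}$. On the other hand, the set $\|x\|<\sqrt\ell/2$ occupies at most an $e^{-cd}$ fraction of ${\cal B}$. For small $c_0$, it thus occupies an $o(1)$ fraction of ${\cal K}$.

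If $(x,w)\in{\cal K}$ and $\|x\|\ge\sqrt\ell/2$, then $u=x/\|x\|$ satisfies $\max_j|\inner{g_j}u|\le1/2$. Suppose that a sampler makes at most $Q$ queries in expectation on every body in the class. Run it on $8{\cal K}$, and stop it after $20Q$ queries. This finds such a vector $u$ with probability at least $3/4-1/20-o(1)>1/4$. By Proposition \ref{prop:slabs}, $Q\ge cd^2/\log^3d$.
\QED

\end{document}
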